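# A Short Proof of Minimax Optimality for Model-based Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted robust Markov decision processes with $S$ states, $A$ actions, horizon $H$, and $sa$- or $s$-rectangular $L_p$ uncertainty sets. Clavier, Le Pennec and Geist state that any accurate planner, run on an empirical model, finds an $\epsilon$-optimal policy from $\tilde O(H^3SA/\epsilon^2)$ samples when the radius is small, and from $\tilde O(H^4SA/\epsilon^2)$ samples in general. We derive their minimax theorem from three elementary lemmas, for the empirical model as they define it, every $p$ and every $\epsilon$. The proof controls the sampling error at a single vector $V$ and cancels its variance by passing to $V+\mu V^2$. It needs no duality, no preliminary $H^4$ bound and no total-variance lemma.

Their paper also uses a second empirical model, with the simplex constraint imposed around the empirical kernel. For that model, our argument and one dual formula give both rates as stated for $p=1$, and with an extra term for $1<p<\infty$. A counterexample shows that both rates are false there without an extra term.

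## 1 Introduction

A robust Markov decision process (RMDP) scores a policy by its worst return over a set of models surrounding a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Given a simulator of the nominal kernel, the model-based method draws $N$ transitions from each state-action pair and plans in the estimated RMDP.

Clavier, Le Pennec and Geist (2024), henceforth CLG, analyse this method for $L_p$-balls. Their main result, Theorem 5.1, says that for small balls it attains the non-robust minimax rate. Their Theorem 4.1 covers all radii with one more factor $H$.

Their route to Theorem 5.1 is long. A crude bound is first obtained from the optimality conditions of a dual problem, a two-dimensional net, the Hessian of the $L_p$ norm and McDiarmid's inequality. This bound localises a family of absorbing MDPs. Bernstein's inequality is then applied to two value functions, followed by the total-variance lemma and two self-bounding inequalities. We ask:

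*How much of this does the theorem need?*

Our **first contribution** is a short proof of the minimax theorem (Theorem 1). We show that the empirical optimal value $V$ solves the true Bellman equation up to a constant plus a small multiple of its variance. Jensen's gap for $V+\mu V^2$ cancels the variance, and what remains is a linear inequality for a Markov chain. All $p$ and both rectangularities are treated together.

Our **second contribution** concerns the other empirical model in CLG, which underlies their algorithm and their proof of Theorem 4.1. One bound (Theorem 2) gives both the $H^3$ and the $H^4$ rate for it.

Our **third contribution** is a correction. For $p>1$, Theorem 2 has an extra term of order $1/\epsilon$. CLG meet a similar term and omit it from their statement. Proposition 3 shows that it cannot be omitted.

## 2 Related Work

In the non-robust case, the $H^3$ rate is due to Azar et al. (2013), who used the law of total variance. Sidford et al. (2018) combined that law with Bellman subsolutions. Agarwal et al. (2020) introduced absorbing MDPs, and our Lemma 1 is their idea stated for an arbitrary contraction. Li et al. (2020) reached the full range of $\epsilon$ with perturbed rewards, and Zurek and Chen (2024) removed the perturbation.

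The simplest non-robust analysis we know, and the closest to ours, is that of Zurek and Chen (2026). They reduce the problem to two Bernstein-type inequalities, at the true and the empirical optimal values. A monotonicity argument gives them a sharper logarithm than ours. We use only the inequality at the empirical optimum, and we do not need the empirical operator to be monotone. Telescoping a squared value function is a known way to sum variances; see, for instance, Goo and Hong (2026, Lemma 5.1). Our Lemma 3 is a one-step form of this device.

In the robust case, early total-variation (TV) bounds were quadratic in $S$ (Yang et al., 2022; Panaganti and Kalathil, 2022). Shi et al. (2023) found the optimal dependence on the radius for $sa$-rectangular TV balls, with a much longer proof than ours. Clavier et al. (2024) extend that line to $L_p$ norms and $s$-rectangular sets. We do not recover their improved rates for large radii.

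We take from Shi et al. the comparison of variances under nominal and adversarial kernels. The scale $H+\gamma bH^2$ used below has an average-reward counterpart in Yang et al. (2026). The truncation levels in Section 5 appear in Appendix B of CLG. Table 1 compares the statements.

**Table 1.** Total sample sizes, up to logarithms. Here $\beta$ is the radius, and $b\le2$ is defined in (2).

| Result | Sets | Radius | Samples |
|---|---|---|---|
| Shi et al. (2023) | TV, $sa$ | any | $SAH^2\min(H,1/\beta)/\epsilon^2$ |
| CLG, Theorem 4.1, as stated | $L_p$, $sa$ and $s$ | any | $SAH^4/\epsilon^2$ |
| CLG, Theorem 5.1, as stated | $L_p$, $sa$ and $s$ | small | $SAH^3/\epsilon^2$, for $\epsilon\lesssim\sqrt H$ |
| Theorem 1 | $L_p$, $sa$ and $s$ | small | $SAH^3/\epsilon^2$, for all $\epsilon$ |
| Theorem 2 | $L_p$, $p<\infty$, $sa$ and $s$ | any | $SAH^3(1+bH)/\epsilon^2+\lceil p-1\rceil S^2AH^2/\epsilon$ |

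## 3 Preliminaries

We write $\|\cdot\|$ for the supremum norm. Operations and inequalities on vectors are coordinatewise, and scalars are identified with constant vectors. Distributions are row vectors, and $\mathrm{Var}_\nu(f)=\nu f^2-(\nu f)^2$. For a stochastic matrix $K$, the vector $\mathrm{Var}_K(f)$ lists the variances under its rows.

### 3.1 Markov Decision Process

The nominal MDP has transition distributions $P_{sa}$, rewards $R_0(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. A policy $\pi$ gives a distribution $\pi_s$ on actions at each state.

If $K$ is stochastic, then $(I-\gamma K)^{-1}=\sum_n\gamma^nK^n$ is nonnegative with row sums $H$. Hence, for a scalar $c$,

$$U\le r+\gamma KU+c\quad\Longrightarrow\quad U\le(I-\gamma K)^{-1}r+Hc.\tag{1}$$

### 3.2 Robust Markov Decision Process

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. For a kernel $P'$, let $\mathcal D_s(P')$ be the set of arrays $D=(D_a)_a$ whose rows satisfy $D_a\mathbf 1=0$ and $P'_{sa}+D_a\ge0$, and such that

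- $\|D_a\|_p\le\beta_{sa}$ for all $a$, in the $sa$-rectangular case;
- $\|D\|_p\le\beta_s$, with the entrywise norm, in the $s$-rectangular case.

Let $\beta$ be the largest radius. In both cases, Hölder's inequality and the simplex constraint give

$$\|D_a\|_1\le b:=\min(2,\beta S^{1/q}).\tag{2}$$

Let $r^\pi(s)$ be the worst expected reward of $\pi_s$ over the known reward uncertainty set. Like the proofs of CLG, we work with values in $[0,H]$, so we take $r^\pi\in[0,1]$. A general reward radius $\alpha$ reduces to this case through $r\mapsto(r+\alpha)/(1+\alpha)$, at the cost of a factor $(1+\alpha)^2$ in $N$.

The robust Bellman operators are

$$T^\pi V(s)=r^\pi(s)+\gamma\min_{D\in\mathcal D_s(P)}\sum_a\pi_s(a)(P_{sa}+D_a)V,\qquad TV=\max_\pi T^\pi V.$$

They are monotone $\gamma$-contractions. Their fixed points satisfy $0\le V^\pi\le V^*\le H$, and $V^*=V^{\pi^*}$ for some policy $\pi^*$ (Iyengar, 2005; Wiesemann et al., 2013).

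Call a stochastic matrix $K$ *$\pi$-admissible* if each row has the form $K_s=\sum_a\pi_s(a)(P_{sa}+D_a)$ with $D\in\mathcal D_s(P)$. For every $V$,

$$T^\pi V\le r^\pi+\gamma KV\ \text{ for all $\pi$-admissible $K$, with equality for some such $K$.}\tag{3}$$

Let $Q^\pi(s,a)=T^aV^\pi(s)$ be the robust value of playing $a$ and then following $\pi$, and let $Q^*=Q^{\pi^*}$. Then $\|Q^*-Q^\pi\|\le\gamma\|V^*-V^\pi\|$.

For $sa$-rectangular sets this is the $Q$-function of CLG. For $s$-rectangular sets their formula does not determine a unique $Q^*$ (Appendix B.3). We therefore use the definition above, and we bound the value gap as well.

### 3.3 Generative Model Framework

We draw $N$ independent samples from each $P_{sa}$, and $\hat P_{sa}$ is their empirical distribution. Define

$$\hat T^\pi V(s)=r^\pi(s)+\gamma\min_{D\in\hat{\mathcal D}_s}\sum_a\pi_s(a)(\hat P_{sa}+D_a)V,\qquad \hat TV=\max_\pi\hat T^\pi V.$$

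Two choices of $\hat{\mathcal D}_s$ occur in CLG.

- The **translated model** has $\hat{\mathcal D}_s=\mathcal D_s(P)$. This is the definition in their Section 3.3, and it is used in the error decomposition that proves their minimax theorem.
- The **recentred model** has $\hat{\mathcal D}_s=\mathcal D_s(\hat P)$. It can always be built from the data alone, and it is used in their algorithm and their Appendix B.

The recentred model is itself an RMDP. We consider the translated model under the radius condition of CLG,

$$\beta\le\frac{1-\gamma}{2\gamma S^{1/q}},\qquad\text{which implies}\qquad\gamma bH\le\tfrac12.\tag{4}$$

Its rows may have negative entries, but their $L_1$ norm is at most $1+b$, and $\gamma(1+b)\le1-\frac1{2H}$.

So, in both models, $\hat T$ and $\hat T^\pi$ are $(1-\frac1{2H})$-contractions. They send $0$ into $[0,1]^S$, and therefore preserve the ball of radius $2H$. Their fixed points $\hat V^*$ and $\hat V^\pi$ lie in this ball.

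A policy $\hat\pi$ is *$\epsilon_{\rm opt}$-optimal* if $\|\hat V^*-\hat V^{\hat\pi}\|\le\epsilon_{\rm opt}$. CLG write this condition with $Q$-functions, but their proofs use it for value functions. The $Q$ version alone is insufficient (Appendix B.2).

Throughout, $\delta\in(0,1)$, $L=\log(8SAH/\delta)$ and $C=26000$. We have not optimised $C$.

## 4 Minimax Optimal Sample Complexity

**Theorem 1.** *Consider the translated model, with either rectangularity, any $p\in[1,\infty]$ and a radius satisfying (4). Let $\epsilon>0$ and*

$$N\ge\frac{C\gamma^2H^3L}{\epsilon^2}.$$

*With probability at least $1-\delta$, every $\epsilon_{\rm opt}$-optimal policy $\hat\pi$ satisfies*

$$\|Q^*-Q^{\hat\pi}\|\le\gamma\|V^*-V^{\hat\pi}\|\le\epsilon+3\gamma H\epsilon_{\rm opt}.\tag{5}$$

### 4.1 Discussion

The total sample size is $\tilde O(H^3SA/\epsilon^2)$. This is Theorem 5.1 of CLG, with the same radius condition and the same logarithm. It is slightly stronger in three ways. The constant is absolute, the restriction $\epsilon\lesssim\sqrt H$ is gone, and $3\gamma H\epsilon_{\rm opt}$ replaces $8H\epsilon_{\rm opt}$. The only property of $L_p$-balls that the proof uses is (2).

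### 4.2 Proof

Set

$$B=H+\gamma bH^2,\qquad\lambda=\frac{\epsilon}{72\gamma HB}.$$

Since (5) is trivial for $\epsilon\ge\gamma H$, we may assume $\lambda\le1/(72H)$. The three lemmas hold in both models.

**Lemma 1 (Decoupling).** *Fix a state $s$ and $\eta\in(0,1]$. There is a set of at most $5H/\eta$ vectors of norm at most $2H$, determined by the samples at the other states, that contains a vector within $\eta$ of $\hat V^*$.*

*Proof.* For $|u|\le2H$, consider the map that applies $\hat T$ and then overwrites coordinate $s$ with $u$. It is a contraction of the ball of radius $2H$, and it does not involve the samples at $s$. Let $V_u$ be its fixed point. Then

$$\|V_u-V_{u'}\|\le\max\Big\{|u-u'|,\ \big(1-\tfrac1{2H}\big)\|V_u-V_{u'}\|\Big\},$$

so $\|V_u-V_{u'}\|\le|u-u'|$. Also $V_u=\hat V^*$ when $u=\hat V^*(s)$. Take the vectors $V_u$ with $u\in\eta\mathbb Z\cap[-2H,2H]$. ∎

**Lemma 2 (Concentration).** *Let $\hat\nu$ be the empirical distribution of $N$ independent draws from a distribution $\nu$ on the states. Let $\mathcal F$ be a fixed finite set of vectors of norm at most $2H$. With probability at least $1-2(|\mathcal F|+S)e^{-N\lambda^2B}$, every $g$ with $\|g\|\le2H$ that lies within $1/S$ of $\mathcal F$ satisfies*

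$$|(\hat\nu-\nu)g|\le\lambda\big(\mathrm{Var}_\nu(g)+7B\big).$$

*Proof.* Let $\|f\|\le2H$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\nu e^{\pm\lambda(f-\nu f)}\le e^{\lambda^2\mathrm{Var}_\nu(f)}$. By independence and Markov's inequality,

$$|(\hat\nu-\nu)f|\le\lambda\big(\mathrm{Var}_\nu(f)+B\big)$$

except with probability at most $2e^{-N\lambda^2B}$. Apply this to the members of $\mathcal F$ and to the $S$ indicators of single states. The indicators give $\|\hat\nu-\nu\|_1\le2\lambda BS$.

Now let $\|g-f\|\le1/S$ with $f\in\mathcal F$. Then $|(\hat\nu-\nu)(g-f)|\le2\lambda B$. The standard deviations of $f$ and $g$ are at most $2H$ and differ by at most $1$, so $\mathrm{Var}_\nu(f)\le\mathrm{Var}_\nu(g)+4B$. Adding these bounds proves the claim. ∎

**Lemma 3 (Quadratic comparison).** *Let $K$ be stochastic, $\|r\|\le1$, $\|V\|\le2H$ and $c\ge0$. If*

$$V\le r+\gamma KV+\gamma\lambda\,\mathrm{Var}_K(V)+c,$$

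*then $V\le(I-\gamma K)^{-1}r+\frac32H(\lambda H+c)$.*

*Proof.* Let $\mu=\frac32\lambda$ and $\varphi(z)=z+\mu z^2$. On $[-2H,2H]$ we have $0\le\varphi'\le\frac32$. The vector $y=r+\gamma KV$ takes values in this interval, so the hypothesis gives

$$\varphi(V)\le y+\mu y^2+\gamma\mu\,\mathrm{Var}_K(V)+\tfrac32c.$$

Write $y=(1-\gamma)Hr+\gamma KV$. Convexity gives $y^2\le H+\gamma(KV)^2$. Since $(KV)^2+\mathrm{Var}_K(V)=KV^2$, we obtain

$$\varphi(V)\le r+\gamma K\varphi(V)+\tfrac32(\lambda H+c).$$

Apply (1) and use $V\le\varphi(V)$. ∎

**Proof of Theorem 1.** Write $V=\hat V^*$.

*Step 1: the Bellman error at $V$.* By (4), $B\le\frac32H$, so $N\lambda^2B\ge2L$. For each pair $(s,a)$, condition on the samples at the other states. Apply Lemma 2 to $P_{sa}$ and the set from Lemma 1 with $\eta=1/S$, and take $g=V$. The total failure probability is at most $12HS^2Ae^{-2L}\le\delta$.

In the translated model, $(\hat T^\pi V-T^\pi V)(s)=\gamma\sum_a\pi_s(a)(\hat P_{sa}-P_{sa})V$. Hence, for all $\pi$ and $s$,

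$$|\hat T^\pi V-T^\pi V|(s)\le\gamma\lambda\sum_a\pi_s(a)\mathrm{Var}_{P_{sa}}(V)+16\lambda B.\tag{6}$$

The constant $7$ would do here; $16$ leaves room for Section 5.

*Step 2: in either model, (6) implies (5).* Let $K$ be $\pi$-admissible, fix $s$, and put $m=K_sV$. Then

$$\sum_a\pi_s(a)\mathrm{Var}_{P_{sa}}(V)\le\sum_a\pi_s(a)P_{sa}(V-m)^2=\mathrm{Var}_{K_s}(V)-\sum_a\pi_s(a)D_a(V-m)^2.$$

The last sum has absolute value at most $8bH^2$, because $D_a\mathbf 1=0$, $\|D_a\|_1\le b$ and $0\le(V-m)^2\le16H^2$. Thus, for every $\pi$ and every $\pi$-admissible $K$,

$$|\hat T^\pi V-T^\pi V|\le\gamma\lambda\,\mathrm{Var}_K(V)+c,\qquad c:=16\lambda B+8\gamma\lambda bH^2.\tag{7}$$

Note that $\lambda H+c\le24\lambda B$. We now apply Lemma 3 twice.

First, let $K$ attain equality in (3) for $\hat\pi$ at $V^{\hat\pi}$, so that $V^{\hat\pi}=(I-\gamma K)^{-1}r^{\hat\pi}$. The vector $V$ is within $\epsilon_{\rm opt}$ of the fixed point of the contraction $\hat T^{\hat\pi}$. With (7) and (3), this gives

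$$V\le\hat T^{\hat\pi}V+2\epsilon_{\rm opt}\le r^{\hat\pi}+\gamma KV+\gamma\lambda\,\mathrm{Var}_K(V)+c+2\epsilon_{\rm opt}.$$

Lemma 3 yields $V\le V^{\hat\pi}+36\lambda HB+3H\epsilon_{\rm opt}$.

Second, let $K$ attain equality in (3) for $\pi^*$ at $V$. By (7),

$$V=\hat TV\ge\hat T^{\pi^*}V\ge r^{\pi^*}+\gamma KV-\gamma\lambda\,\mathrm{Var}_K(V)-c.$$

Lemma 3, applied to $-V$ and $-r^{\pi^*}$, yields $(I-\gamma K)^{-1}r^{\pi^*}\le V+36\lambda HB$. By (3) and (1), the left side is at least $V^*$.

Adding the two bounds gives

$$0\le V^*-V^{\hat\pi}\le72\lambda HB+3H\epsilon_{\rm opt}=\epsilon/\gamma+3H\epsilon_{\rm opt}.\qquad∎$$

## 5 Sample Complexity with Recentred $L_p$-balls

Let $c_p=\lceil p-1\rceil$, so that $c_1=0$.

**Theorem 2.** *Consider the recentred model, with either rectangularity, any $p\in[1,\infty)$ and any radius. Let $\epsilon>0$ and*

$$N\ge CL\left(\frac{\gamma^2H^3(1+\gamma bH)}{\epsilon^2}+\frac{c_p\,\gamma H^2S}{\epsilon}\right).\tag{8}$$

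*With probability at least $1-\delta$, every $\epsilon_{\rm opt}$-optimal policy satisfies (5).*

### 5.1 Discussion

The factor $1+\gamma bH$ is always at most $3H$, and it is at most $\frac32$ under (4). For $p=1$, Theorem 2 therefore gives both theorems of CLG for every $\epsilon$.

For $1<p<\infty$, it gives their $H^4$ bound when $\epsilon\le\gamma H^2/(c_pS)$, and their $H^3$ bound when $\epsilon\le\gamma H/(c_pS)$. If the constant in their Theorem 5.1 is only required to be independent of $H$, that theorem follows for all $\epsilon$, with a constant of order $1+c_pS$.

The proof of Theorem 4.1 in CLG ends with an error term of order $(p-1)S^{2/q}H^2/N$, up to logarithms, which is then neglected for small $\epsilon$. For $p\ge2$, our extra term is of no larger order. Without some such term, the result is false.

**Proposition 3.** *Let $p\in(1,\infty]$ and take either rectangularity. For every even $S\ge8$ there is an RMDP with two actions, $\gamma=\frac12$ and $\beta=\frac14S^{-1/q}$ with the following property. If $N<8^{-q}S$, then with probability one every optimal policy $\hat\pi$ of the recentred model has $\|Q^*-Q^{\hat\pi}\|\ge1/128$.*

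The proof is in Appendix B.1. This radius satisfies (4). At fixed $p$, $H$, $\epsilon$ and $\delta$, both rates announced by CLG would make $N$ polylogarithmic in $S$. In fact $N$ must grow linearly in $S$, and (8) matches this up to a logarithm.

### 5.2 Proof

Keep $B$ and $\lambda\le1/(72H)$ from Section 4.2. By Step 2 there, it suffices to prove (6) for $V=\hat V^*$, which now lies in $[0,H]^S$.

For a state $s$ and a distribution $x=\pi_s$ on actions, define the adversary's gain

$$\rho(P')=\max_{D\in\mathcal D_s(P')}\Big(-\sum_ax_aD_aV\Big)\in[0,bH].$$

Then

$$(\hat T^\pi V-T^\pi V)(s)=\gamma\sum_ax_a(\hat P_{sa}-P_{sa})V-\gamma\big(\rho(\hat P)-\rho(P)\big).\tag{9}$$

Only the last term is new. For $\omega,t\ge0$ and a distribution $\nu$, set

$$G_{\omega,t}(\nu)=\sum_i\int_0^{\nu_i}\big(V_i-\omega-tz^{p-1}\big)_+\,dz.$$

We use the conventions $0^0=1$ and $0/0=0$. The next two lemmas are deterministic and are proved in Appendix A.

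**Lemma 4 (Separable dual).** *There is a function $\Psi$ with values in $[0,\infty]$ such that, for every kernel $P'$,*

$$\rho(P')=\inf_{\omega,t\in[0,\infty)^A}\Big\{\Psi(\omega,t)+\sum_ax_aG_{\omega_a,t_a}(P'_{sa})\Big\}.$$

**Lemma 5 (Linearisation).** *Let $\nu,\hat\nu$ be distributions, $G=G_{\omega,t}$ and $g=(V-\omega-t\nu^{p-1})_+$. Then $\mathrm{Var}_\nu(g)\le HG(\nu)$, and*

$$|G(\hat\nu)-G(\nu)-(\hat\nu-\nu)g|\le c_pH\sum_i\frac{(\hat\nu_i-\nu_i)^2}{\max(\hat\nu_i,\nu_i)}.$$

**Proof of Theorem 2.** Put $\ell=5L$. Condition (8) gives $N\lambda^2B\ge\ell$ and $3c_pHS\ell/N\le\lambda B$. Fix $(s,a)$ and write $\nu=P_{sa}$, $\hat\nu=\hat P_{sa}$.

*The linear term.* The vector $g=(V-\omega-t\nu^{p-1})_+$ does not change if $\omega$ and the coordinates of $t\nu^{p-1}$ are capped at $H$. Cap them and round them down to multiples of $\eta=1/(3S)$. The rounded $\omega$ takes at most $4HS$ values. The rounded vector $t\nu^{p-1}$ is coordinatewise nondecreasing in $t$, so it takes at most $1+SH/\eta\le4HS^2$ values.

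Also replace $V$ by the members of the set in Lemma 1. This gives at most $240H^3S^4$ vectors of norm at most $2H$, independent of $\hat\nu$, and every $g$ is within $1/S$ of one of them. Lemma 2 gives, simultaneously for all $\omega,t\ge0$,

$$|(\hat\nu-\nu)g|\le\lambda\big(\mathrm{Var}_\nu(g)+7B\big).\tag{10}$$

The choice $\omega=t=0$ covers $g=V$.

*The remainder.* Bernstein's inequality for a Bernoulli mean states that

$$\Pr\big(|\hat\nu_i-\nu_i|\ge y\big)\le2\exp\Big(-\frac{Ny^2}{2\nu_i+2y/3}\Big).$$

So, except with probability at most $2Se^{-\ell}$, every $i$ satisfies

$$(\hat\nu_i-\nu_i)^2\le\frac{2\ell}{N}\Big(\nu_i+\frac{|\hat\nu_i-\nu_i|}3\Big)\le\frac{3\ell}N\max(\hat\nu_i,\nu_i).$$

The remainder in Lemma 5 is then at most $3c_pHS\ell/N\le\lambda B$.

*Combining the bounds.* Over all pairs $(s,a)$, the failure probability is at most $484H^3S^5Ae^{-5L}\le\delta$. Outside this event, (10) and Lemma 5 give, for all $s,a,\omega,t$,

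$$|G_{\omega,t}(\hat P_{sa})-G_{\omega,t}(P_{sa})|\le\lambda H\,G_{\omega,t}(P_{sa})+8\lambda B.$$

Since $\Psi\ge0$ and $\lambda H<1$, taking infima in Lemma 4 gives

$$(1-\lambda H)\rho(P)-8\lambda B\le\rho(\hat P)\le(1+\lambda H)\rho(P)+8\lambda B.$$

Hence $\gamma|\rho(\hat P)-\rho(P)|\le\gamma\lambda bH^2+8\lambda B\le9\lambda B$ for every $s$ and $x$. Inserting this bound and (10) with $g=V$ into (9) proves (6). ∎

## 6 Conclusion

The minimax bound for small $L_p$-balls follows from a one-parameter decoupling, a Chernoff bound and a comparison of $V+\mu V^2$ with the value of a Markov chain. Duality is needed only when the simplex constraint moves with the data. In that model, the stated rates hold for $p=1$ and require an extra term for $p>1$.

We give no upper bound for the recentred model at $p=\infty$, where the estimate of CLG is also infinite. We do not treat the translated model beyond (4), since our argument that its values are well defined uses that condition. We have not determined the best dependence of the extra term in (8) on $p$, $H$ and $\epsilon$.

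## Appendix A: The Two Lemmas for Recentred Balls

**Proof of Lemma 4.** An $sa$-rectangular gain is the $x$-average of gains with a single action, so it suffices to treat the $s$-rectangular case. Actions with $x_a=0$ can be discarded. If $\beta_s=0$, then $\rho=0$ and $\Psi=0$ works, because $G_{H,t}=0$. Assume $\beta_s>0$.

With $d=-D$, we maximise $\sum_ax_ad_aV$ subject to

$$d_a\le P'_{sa},\qquad d_a\mathbf 1=0,\qquad\sum_{a,i}|d_{ai}|^p\le\beta_s^p.$$

Relaxing the equalities to $d_a\mathbf 1\le0$ does not change the maximum. Indeed, shrinking negative entries towards zero restores equality and preserves the other constraints. It does not lower the objective, because $V\ge0$.

We use Slater's theorem (Rockafellar, 1970, Theorem 28.2). Suppose a concave function has a finite supremum over a convex set under finitely many convex inequality constraints, and some point of the set satisfies them strictly. Then this supremum equals the infimum, over nonnegative multipliers, of the supremum of the Lagrangian over the set.

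Here the set is $\{d:d_a\le P'_{sa}\text{ for all }a\}$, and a small negative constant array is strictly feasible. Use multipliers $x_a\omega_a$ for the row sums and $\tau$ for the norm, and put $t_a=p\tau/x_a$. Then

$$\rho(P')=\inf_{\omega,\tau\ge0}\Big\{\tau\beta_s^p+\sum_ax_a\sum_i\sup_{z\le P'_{sa}(i)}\psi_{ai}(z)\Big\},\qquad\psi_{ai}(z)=z(V_i-\omega_a)-\frac{t_a}p|z|^p.$$

Each $\psi_{ai}$ is concave, so for $y\ge0$,

$$\sup_{z\le y}\psi_{ai}(z)=\sup_{z\le0}\psi_{ai}(z)+\int_0^y\big(\psi_{ai}'(z)\big)_+\,dz.$$

Summed over $i$, the integrals give $G_{\omega_a,t_a}(P'_{sa})$. The remaining terms do not involve $P'$, and they are nonnegative because $\psi_{ai}(0)=0$. They define $\Psi$. We set $\Psi=\infty$ when $t$ is not of the form $(p\tau/x_a)_a$. ∎

**Proof of Lemma 5.** The function $h_i(z)=(V_i-\omega-tz^{p-1})_+$ is nonincreasing with values in $[0,H]$, and $g_i=h_i(\nu_i)$. Hence

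$$\mathrm{Var}_\nu(g)\le H\sum_i\nu_ih_i(\nu_i)\le HG(\nu).$$

For $p=1$, each $h_i$ is constant and the remainder vanishes. Let $p>1$, $0\le y<z$ and $k=(y/z)^{p-1}$. From

$$V_i-\omega-ty^{p-1}=k(V_i-\omega-tz^{p-1})+(1-k)(V_i-\omega)$$

we get

$$h_i(y)-h_i(z)\le(1-k)H\le\big(1-(y/z)^{c_p}\big)H\le c_pH\,\frac{z-y}z.$$

The $i$-th term of the remainder is $\int_{\nu_i}^{\hat\nu_i}(h_i(w)-h_i(\nu_i))\,dw$. Let $y$ and $z$ be the smaller and the larger of $\nu_i,\hat\nu_i$. The term has absolute value at most $(z-y)(h_i(y)-h_i(z))\le c_pH(z-y)^2/z$. Sum over $i$. ∎

## Appendix B: Counterexamples

All three examples have two actions, $\gamma=\frac12$ and no reward uncertainty. Unspecified rewards and radii are zero, and the two actions behave identically unless stated otherwise.

### B.1 Proof of Proposition 3

Write $S=2m+4$, so that $4m\ge S$. There are $m$ good absorbing states with reward $1$, $m$ bad absorbing states with reward $0$, and an absorbing state $z$ with reward $31/64$. Their values are $2$, $0$ and $31/32$. The other three states are as follows.

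- State $o$ leads to $d$.
- At $d$, one action leads to $y$ and the other to $z$.
- State $y$ leads to a uniformly random good state, and has radius $\beta=\frac14S^{-1/q}$.

In the true model, the adversary can move mass $1/16$ uniformly from the good states to the bad states in both rows at $y$. Indeed, this perturbation has norm

$$\frac{(4m)^{1/p}}{16m}=\frac14(4m)^{-1/q}\le\beta.$$

So $V^\pi(y)\le15/16$ for every $\pi$.

In the recentred model, each empirical row at $y$ is supported on at most $N$ good states, and mass can be removed only from those. By Hölder's inequality, the removed mass is at most $\beta N^{1/q}=\frac14(N/S)^{1/q}<1/32$. So $\hat V^*(y)>31/32$.

Every optimal policy $\hat\pi$ of the recentred model therefore moves from $d$ to $y$. This gives $V^*(d)-V^{\hat\pi}(d)\ge1/64$, and hence $Q^*(o,a)-Q^{\hat\pi}(o,a)\ge1/128$. ∎

### B.2 The planner must be accurate in value

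State $o$ leads uniformly to one of $m$ middle states. At a middle state, the two actions pay $1$ and $0$, and both lead to an absorbing state with reward $0$. Give only this last state a small positive radius, which changes no value.

Let $\hat\pi$ take the paying action exactly at the middle states that were sampled from $o$. There are at most $2N$ of these. In both models $\hat Q^{\hat\pi}=\hat Q^*$, yet

$$Q^*(o,a)-Q^{\hat\pi}(o,a)\ge\tfrac12\big(1-2N/m\big).$$

Thus a condition on $\|\hat Q^*-\hat Q^{\hat\pi}\|$ alone cannot give either rate.

### B.3 The $s$-rectangular $Q$-function

Take $p=1$, with two absorbing states of rewards $1$ and $0$. At a third state $s$, with radius $\beta\in(0,\frac14]$, both actions lead to the rewarding state, and they pay $\beta/2$ and $0$. The mixed action $x$ has robust value $1+\frac\beta2(x_1-\max_ax_a)$, so every $x$ with $x_1\ge\frac12$ is optimal.

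The formula in Section 3.2 of CLG gives $Q^\pi(s,a)=R_0(s,a)+1-\frac\beta2\max_{a'}x_{a'}$. Its values at the optimal actions $(1,0)$ and $(\frac12,\frac12)$ differ by $\beta/4$, so it does not determine $Q^*$.
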